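# A converse to the local quality bound for aggregation on grids of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Napov and Notay bound the two-grid constant $\mu_D$ of an aggregation scheme by the worst quality of a single aggregate. A converse is proved here, with $D=\operatorname{diag}(A)$, for symmetric positive definite diagonally dominant matrices whose graph has polynomial growth of order $d$. This covers diagonally dominant stencils of fixed width in $d$ dimensions. If some prolongation of rank $m$, however dense, has two-grid constant $\mu$, then there is an aggregation with at most $m$ aggregates whose local bound is at most $C\mu^{1+d/2}\ln^{d+1}(4\mu)$. The constant depends only on the growth of the graph, and not on $m$, the matrix size, or the sizes and signs of the entries. The aggregation is built deterministically from local tests. The exponent $1+d/2$ is optimal for every integer $d\ge2$, and the growth assumption cannot be replaced by a bound on the number of entries per row.

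## 1. Introduction

We study two-grid methods for sparse $n\times n$ systems
$$Ax=b,$$
where $A$ is symmetric positive definite (SPD) and diagonally dominant. With one damped Jacobi smoothing step, the convergence factor is determined by an approximation constant $\mu_D$ of the coarse space.

For coarsening by aggregation, Napov and Notay [12, Theorem 3.2] proved that
$$\mu_D\le\mu_{\rm loc}:=\max_k\mu_D^{(k)}, \tag{1.1}$$
where the quality $\mu_D^{(k)}$ comes from an eigenvalue problem on the $k$th aggregate. They also showed that (1.1) is asymptotically sharp for certain regular patterns. The inequality does not say whether aggregates of good quality exist. Singletons are perfect but do not coarsen, so the issue is how many aggregates a given quality requires.

Later work addresses this in part. The algorithms in [13, 14] enforce a threshold on the quality, and [4] proves a uniform bound for aggregates derived from a coarse/fine splitting. Koutis and Miller [5] obtain clusters of bounded quality, with a constant reduction factor, on graphs of bounded degree. These bounds do not compare the number of aggregates with the smallest possible coarse dimension. For graph Laplacians, Oveis Gharan and Trevisan [15] make such a comparison: they find at most $m$ parts with inner conductance $\Omega(\lambda_{m+1}/m^2)$, where $\lambda_{m+1}$ is the $(m+1)$st normalized eigenvalue. A recent fast algorithm for a related decomposition is given in [16]. In both, the loss grows with $m$, which in multigrid is typically proportional to $n$.

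In this paper (1.1) is completed to a two-sided estimate with no such loss. Let $\mu_{\rm opt}(m)$ be the smallest $\mu_D$ over all prolongations of rank at most $m$, with $D=\operatorname{diag}(A)$. When the graph of $A$ has polynomial growth of order $d$, we construct at most $m$ aggregates such that
$$\mu_{\rm opt}(m)\le\mu_D\le\mu_{\rm loc}\le C\,\mu_{\rm opt}(m)^{1+d/2}\ln^{d+1}\!\big(4\mu_{\rm opt}(m)\big). \tag{1.2}$$
So whenever some coarse space gives uniform convergence on such matrices, aggregation does too, with no more coarse variables, and the local test certifies it. Nothing is assumed about jumps, anisotropy or the signs of the off-diagonal entries. We also show that the exponent cannot be lowered for $d\ge2$. The last inequality in (1.2) concerns the aggregation that we construct, not an arbitrary one.

The proof uses several known devices: Dijkstra's algorithm [3], the IMS localization formula [2], exponential weights [1], and Muckenhoupt's argument for Hardy inequalities [11] (see [10] for graphs). Our partition of unity is a deterministic analogue of low-diameter decompositions [8, 9]. Eigenvalues are counted with disjointly supported test vectors, as in [6, 7]. The lower bounds develop the hub example in [15, Example 1.10].

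Section 2 fixes the setting. Section 3 gives the construction and its analysis on an arbitrary graph. Section 4 applies it to discrete PDEs and examines sharpness.

## 2. Aggregation-based two-grid schemes

Throughout, $A$ is SPD, $D=\operatorname{diag}(A)$, and
$$\xi_i:=a_{ii}-\sum_{j\ne i}|a_{ij}|\ge0\qquad\text{for all } i.$$
The graph of $A$ has an edge $e=\{i,j\}$ whenever $i\neq j$ and $a_{ij}\ne0$. This edge has weight $w_e=|a_{ij}|$ and sign $\sigma_e=-\operatorname{sign}a_{ij}$. We write $\operatorname{dist}(i,j)$ for the least number of edges in a path from $i$ to $j$, and $n_i\ge1$ for the number of nonzero entries in row $i$.

For a set $G$ of nodes, define the symmetric matrix $A_G$ by
$$v^TA_Gv=\sum_{e=\{i,j\}\subset G}w_e(v_i-\sigma_ev_j)^2+\sum_{i\in G}\xi_iv_i^2. \tag{2.1}$$
When $G$ contains all nodes, $A_G=A$.

An aggregation is a partition $G_1,\dots,G_{n_c}$ of the nodes, together with a nonzero vector $p^{(k)}$ on each $G_k$. Extended by zero, these vectors are the columns of the prolongation $P$. A zero entry of $p^{(k)}$ corresponds to a node that receives no coarse correction.

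We take $A^{(k)}=A_{G_k}$. Then $A$ is the sum of $\operatorname{diag}(A^{(k)})$ and a nonnegative definite remainder; this is the splitting (3.8) of [12]. The quality $\mu_D^{(k)}$ is the smallest number, possibly infinite, such that
$$\min_{c\in\mathbb R}\|v-c\,p^{(k)}\|_D^2\le\mu_D^{(k)}\,v^TA^{(k)}v\qquad\text{for all }v\in\mathbb R^{G_k}. \tag{2.2}$$

For any prolongation $P$, set
$$\mu_D=\max_{v\ne0}\ \min_y\frac{\|v-Py\|_D^2}{v^TAv}.$$
Summing (2.2) over the aggregates gives (1.1).

Let $0<\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $D^{-1}A$. If $P$ has full column rank $n_c<n$, the two-grid method with Galerkin coarse matrix and one Jacobi step damped by $1/2$ has convergence factor $1-1/(2\mu_D)$ [12, Theorem 3.1].

We also need the known identity (see [17])
$$\mu_{\rm opt}(m)=1/\lambda_{m+1},\qquad1\le m<n. \tag{2.3}$$
Indeed, if $P$ has rank at most $m$, a nonzero combination of the first $m+1$ eigenvectors is $D$-orthogonal to its range, so $\mu_D\ge1/\lambda_{m+1}$. The first $m$ eigenvectors attain this value.

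## 3. Algebraic analysis

The graph enters the analysis through the quantity
$$Z_R=\max_o\sum_i n_i\,2^{-\operatorname{dist}(o,i)/(4R)}\ \ge1,$$
which roughly counts the matrix entries within distance $R$ of a node.

**Theorem 3.1.** *Let $A$ be SPD and diagonally dominant, and let $D=\operatorname{diag}(A)$. Let $0<\lambda\le2$, and let $R>0$ satisfy*
$$R\ge60\,\lambda^{-1/2}\ln(4Z_R). \tag{3.1}$$
*If $D^{-1}A$ has at most $m$ eigenvalues smaller than $\lambda$, where $m\ge1$, then there is an aggregation with $n_c\le m$ and*
$$\mu_{\rm loc}\le1.1\cdot10^6\ \frac{Z_R\ln(4Z_R)}{\lambda}. \tag{3.2}$$
*The entries of $P$ lie in $\{0,1,-1\}$, and in $\{0,1\}$ if $A$ is an M-matrix.*

Condition (3.1) holds for all large $R$, because $Z_R\le\sum_in_i$. For the rest of the section, put
$$Z=Z_R,\qquad s=\ln(4Z),\qquad K=3456\,sZ/\lambda.$$
Note that $s\ge\ln4>4/3$ and $R>1$. Let $J=\operatorname{diag}(n_i)$, and let $L$ be the Laplacian defined by $f^TLf=\sum_ew_e(f_i-f_j)^2$.

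**The construction.** For $t>0$, give each edge the length
$$\ell_t(e)=\frac1R+\frac1{t\,w_e}.$$
For a set $U$ and $x\in U$, the ball $B_t(x,U)$ consists of the nodes joined to $x$ by a path in $U$ of length at most $1$. Such a path stays in the ball, has at most $R$ edges, and has resistance $\sum_e1/w_e\le t$. Call the ball *ripe* if some vector $g$ supported in it satisfies
$$g^T(L+J/t)\,g<\frac{\lambda}{36}\,g^TDg. \tag{3.3}$$

We assign nodes to clusters and give each assigned node a label $\rho_i$. Let $U$ denote the current set of unassigned nodes; initially it contains all nodes. With $t_0=1/\max_ia_{ii}$, perform the following stage for $t=t_0,2t_0,4t_0,\dots$, until $U$ is empty.

1. *Growth.* Each edge $e=\{i,j\}$ with $i\in U$ and $j\notin U$ offers the value $(1+1/R)\rho_j+1/w_e$. While some offer is at most $t$, accept a smallest one: put $i$ in the cluster of $j$, call $j$ its parent, and let $\rho_i$ be the offered value.
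2. *Seeding.* While some ball $B_t(x,U)$ is ripe, remove it from $U$, make it a new cluster, and give its nodes the label $t$. We call this ball the seed of the cluster, $x$ its centre, and $t$ its time.

Put $\rho_i=\infty$ if $i$ is never assigned; Lemma 3.3 will exclude this case.

An offer exceeds the label of the node that makes it. Hence labels are issued in nondecreasing order, and the set left after stage $t$ is $U_t=\{i:\rho_i>t\}$. Moreover, no label is issued while a smaller offer is pending. Therefore
$$\rho_i\le(1+1/R)\rho_j+1/w_e\qquad\text{for every edge }e=\{i,j\}. \tag{3.4}$$

We first turn the absence of ripe balls into an inequality on all of $U_t$.

**Lemma 3.2.** *For every stage $t$ and every $f$ supported in $U_t$,*
$$\frac{\lambda}{72}f^TDf\le f^TLf+\frac{9s}{t}f^TJf.$$

*Proof.* Let $\delta$ be the $\ell_t$-distance in the graph induced on $U_t$. For $i\in U_t$, define vectors $h_i,u_i\in\mathbb R^{U_t}$ by
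$$h_i(x)=e^{-s\min(\delta(i,x),1)}-e^{-s},\qquad u_i=h_i/\|h_i\|.$$
We have $\|h_i\|\ge h_i(i)\ge3/4$. The nonzero entries of $h_i$ lie within $R$ edges of $i$, so there are at most $2Z$ of them.

Let $e=\{i,j\}\subset U_t$, and put $\ell=\ell_t(e)$ and $H=\max(\|h_i\|,\|h_j\|)$. By the mean value theorem,
$$|h_i(x)-h_j(x)|\le s\ell\,\big(\max(h_i(x),h_j(x))+e^{-s}\big).$$
The left side is nonzero for at most $4Z$ values of $x$, and $\sqrt{4Z}\,e^{-s}\le1/2$. Hence
$$\|u_i-u_j\|\le\frac{2\|h_i-h_j\|}{H}\le\frac{2s\ell(\sqrt2H+1/2)}{H}\le5s\ell.$$
Also $\|u_i-u_j\|\le\sqrt2$, since both are nonnegative unit vectors. Now either $\ell\le2/R$ or $\ell\le2/(tw_e)$. In the first case we square the first bound, and in the second we multiply the two bounds. This gives
$$w_e\|u_i-u_j\|^2\le\frac{100s^2}{R^2}w_e+\frac{15s}{t}. \tag{3.5}$$

For $x\in U_t$, let $g_x$ have entries $u_i(x)f_i$ on $U_t$ and zero elsewhere. It is supported in $B_t(x,U_t)$, which is not ripe, so (3.3) fails for $g_x$. Because the $u_i$ are unit vectors,
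$$\sum_xg_x^TDg_x=f^TDf,\qquad\sum_xg_x^TJg_x=f^TJf,$$
$$\sum_xg_x^TLg_x=f^TLf+\sum_{e=\{i,j\}\subset U_t}w_ef_if_j\|u_i-u_j\|^2.$$
Summing over $x$, and using (3.5) and $|f_if_j|\le(f_i^2+f_j^2)/2$, we obtain
$$\frac\lambda{36}f^TDf\le f^TLf+\frac{50s^2}{R^2}f^TDf+\frac{1+7.5s}{t}f^TJf.$$
By (3.1), $50s^2/R^2\le\lambda/72$, and the lemma follows. ∎

Next we show that nodes with large labels carry little diagonal weight in any neighbourhood.

**Lemma 3.3.** *The construction terminates. For every node $o$ and every $\tau>0$,*
$$\sum_{i:\ \rho_i\ge\tau}a_{ii}\,2^{-\operatorname{dist}(o,i)/(4R)}\le\frac{2K}{\tau}. \tag{3.6}$$

*Proof.* Put $\chi_i=2^{-\operatorname{dist}(o,i)/(8R)}$ and $M(t)=\sum_{i\in U_t}a_{ii}\chi_i^2$. For a stage $t$, define
$$\eta_i=\min\big(1,\max(0,\rho_i/t-1)\big),\qquad f_i=\chi_i\eta_i.$$
Then $f$ is supported in $U_t$, $f^TDf\ge M(2t)$, and $f^TJf\le Z$.

Take an edge $e=\{i,j\}$ that meets $U_t$, with its ends named so that $\rho_i\ge\rho_j$. Then $i\in U_t$. If $\eta_i\ne\eta_j$, then $\rho_j<2t$, and (3.4) gives
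$$0\le\eta_i-\eta_j\le\min\Big(1,\frac2R+\frac1{tw_e}\Big).$$
Since $\min(1,a+b)^2\le2a^2+2b$ for $a,b\ge0$, in all cases
$$w_e(\eta_i-\eta_j)^2\le8w_e/R^2+2/t.$$
We also have $|\chi_i-\chi_j|\le\chi_i/(8R)$. From $f_i-f_j=\chi_i(\eta_i-\eta_j)+\eta_j(\chi_i-\chi_j)$ it follows that
$$w_e(f_i-f_j)^2\le\chi_i^2\big(17w_e/R^2+4/t\big).$$
Summing over the edges gives $f^TLf\le17M(t)/R^2+4Z/t$. Lemma 3.2 now yields
$$M(2t)\le\frac{1224}{\lambda R^2}M(t)+\frac{72(4+9s)Z}{\lambda t}\le\frac14M(t)+\frac{K}{4t},$$
where we used $\lambda R^2\ge3600s^2$ and $4+9s\le12s$.

As $t_0M(t_0)\le Z\le K$, induction gives $M(t)\le K/t$ at every stage. If $o\in U_t$, this implies $a_{oo}\le K/t$. So $U_t$ is empty once $t>K/\min_ia_{ii}$.

For $\tau>t_0$, take $t=2^jt_0$ with $\tau/2\le t<\tau$. The left side of (3.6) is then at most $M(t)\le2K/\tau$. For $\tau\le t_0$, it is at most $Z/t_0\le K/\tau$. ∎

Each cluster $G$ has a spanning tree rooted at its centre $x$. It consists of an $\ell_t$-shortest-path tree of the seed and the parent edges. Define $p\in\{\pm1\}^G$ by $p_x=1$ and $p_i=\sigma_ep_j$ along the tree edges. For an M-matrix, $p$ is the vector of ones.

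**Lemma 3.4.** *Let $G$ be a cluster with centre $x$ and time $t$. Then, for all $v\in\mathbb R^G$,*
$$\|v-v_xp\|_D^2\le52K\,v^TA_Gv,\qquad\|p\|_D^2\le26K/t.$$

*Proof.* For $j\in G$, let $T_j$ consist of $j$ and its descendants. The tree path from $j$ to $i\in T_j$ has at most $R$ seed edges. Along each of its other edges, the label grows by a factor at least $1+1/R\ge2^{1/R}$. Thus
$$\rho_i\ge\rho_j,\qquad\operatorname{dist}(i,j)\le R+R\log_2(\rho_i/\rho_j).$$
For an integer $l\ge0$, consider the nodes $i\in T_j$ with $2^l\rho_j\le\rho_i<2^{l+1}\rho_j$. They lie within distance $(l+2)R$ of $j$. By (3.6) with $o=j$, their diagonal entries sum to at most $2^{(l+2)/4}\cdot2K/(2^l\rho_j)$. Consequently
$$\sum_{i\in T_j}a_{ii}\sqrt{\rho_i\rho_j}\le4K\sum_{l\ge0}2^{-l/4}\le26K. \tag{3.7}$$
The choice $j=x$ proves the second assertion.

For $j\ne x$, let $e(j)=\{j,j'\}$ be the tree edge from $j$ towards $x$, and put
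$$E_j=w_{e(j)}(v_j-\sigma_{e(j)}v_{j'})^2.$$
Let $\Pi_i$ be the set of nodes other than $x$ on the tree path from $i$ to $x$. The seed edges of this path have total resistance at most $t$, and their ends have label $t$. Every other edge satisfies $1/w_{e(j)}\le\rho_j-\rho_{j'}$, and $(\rho_j-\rho_{j'})/\sqrt{\rho_j}\le2(\sqrt{\rho_j}-\sqrt{\rho_{j'}})$. Hence
$$\sum_{j\in\Pi_i}\frac1{w_{e(j)}\sqrt{\rho_j}}\le\sqrt t+2(\sqrt{\rho_i}-\sqrt t)\le2\sqrt{\rho_i}.$$
Telescoping $p_iv_i-v_x$ along the path and applying the Cauchy–Schwarz inequality gives
$$(v_i-p_iv_x)^2\le2\sum_{j\in\Pi_i}\sqrt{\rho_i\rho_j}\,E_j.$$
Multiply by $a_{ii}$, sum over $i$, and exchange the sums. By (3.7), the result is at most $52K\sum_jE_j\le52K\,v^TA_Gv$. ∎

There may be more than $m$ clusters, but not all of them need a coarse variable. Call a cluster with seed $S$, centre $x$ and time $t$ *active* if
$$\min\{v^TA_Sv:\ v\in\mathbb R^S,\ v_x=1\}\le\frac1{4t}. \tag{3.8}$$

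**Lemma 3.5.** *The number of active clusters is at most the number of eigenvalues of $D^{-1}A$ smaller than $\lambda$.*

*Proof.* For an active cluster, let $v$ attain the minimum in (3.8), and let $g$ be supported in $S$ and satisfy (3.3). Every $i\in S$ is joined to $x$ by a path in $S$ of resistance at most $t$. The Cauchy–Schwarz inequality along that path gives $\big||v_i|-1\big|\le1/2$.

Put $z_i=g_iv_i$ on $S$ and $z_i=0$ elsewhere. On an edge inside $S$,
$$z_i-\sigma_ez_j=(g_i-g_j)v_i+g_j(v_i-\sigma_ev_j).$$
On an edge with $i\in S$ and $j\notin S$, only the first term is present. Therefore
$$z^TAz\le\tfrac92g^TLg+2\big(\max_ig_i^2\big)v^TA_Sv\le\tfrac92g^T(L+J/t)g<\tfrac\lambda8g^TDg\le\tfrac\lambda2z^TDz.$$

The vectors $z^{(k)}$ obtained from the different active clusters have disjoint supports, so each edge meets at most two of these supports. For any nonzero combination $y=\sum_kc_kz^{(k)}$, it follows that
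$$y^TAy\le2\sum_kc_k^2\,z^{(k)T}Az^{(k)}<\lambda\,y^TDy.$$
The Courant–Fischer theorem completes the proof. ∎

*Proof of Theorem 3.1.* On an inactive cluster $G$, every $v$ satisfies $v_x^2\le4t\,v^TA_Gv$. Lemma 3.4 then gives
$$\|v\|_D^2\le2\|v-v_xp\|_D^2+2v_x^2\|p\|_D^2\le312K\,v^TA_Gv. \tag{3.9}$$

Take the active clusters as aggregates, with their vectors $p$. Append all inactive clusters to one of them, extending its vector by zero. If no cluster is active, take a single aggregate with the vector of ones. By Lemma 3.5, $n_c\le m$.

The form (2.1) of a disjoint union is at least the sum of the forms of its members. So Lemma 3.4 and (3.9) give $\mu_{\rm loc}\le312K$, which implies (3.2). ∎

No eigenvector of $A$ is computed. Each test (3.3) or (3.8) involves a matrix of order at most $2Z$. Balls only shrink during seeding, so each centre needs to be tested once per stage. There are $O(\log(K\max_ia_{ii}/\min_ia_{ii}))$ stages.

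## 4. Discrete PDEs with arbitrary coefficients

### 4.1. Preliminaries

We say that the graph of $A$ has *polynomial growth of order $d$*, with constant $\Gamma$, if
$$\sum_{i:\ \operatorname{dist}(o,i)\le r}n_i\le\Gamma r^d\qquad\text{for all nodes }o\text{ and all }r\ge1. \tag{4.1}$$
This holds when the unknowns occupy any subset of $\mathbb Z^d$ and are coupled by a stencil of fixed width. In that case $\Gamma$ depends only on $d$ and the width. The five-point matrices of [12] and their seven-point analogues are examples, whatever the coefficients and the shape of the domain.

### 4.2. Analysis

**Theorem 4.1.** *Let $A$ be SPD and diagonally dominant and satisfy (4.1), and let $D=\operatorname{diag}(A)$. For every $1\le m<n$ there is an aggregation with at most $m$ aggregates for which (1.2) holds. The constant $C$ depends only on $d$ and $\Gamma$.*

*Proof.* The first two inequalities follow from the definition of $\mu_{\rm opt}$ and from (1.1). For $R\ge1$, condition (4.1) gives
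$$Z_R\le\sum_{l\ge0}2^{-l/4}\,\Gamma\big((l+1)R\big)^d=C_1R^d,$$
where $C_1$ depends only on $d$ and $\Gamma$. Take $\lambda=\lambda_{m+1}$ and $R=c\,\lambda^{-1/2}\ln(4/\lambda)$ with $c\ge3$. Then $R\ge1$ and
$$\ln(4Z_R)\le\ln(4C_1)+d\ln c+\tfrac{3d}{2}\ln(4/\lambda).$$
Since $\ln(4/\lambda)\ge\ln2$, condition (3.1) holds once $c$ is large enough in terms of $d$ and $\Gamma$. Theorem 3.1 then gives $\mu_{\rm loc}\le C\lambda^{-1-d/2}\ln^{d+1}(4/\lambda)$, and (2.3) finishes the proof. ∎

Consider a family of such matrices with common $d$ and $\Gamma$, and prescribe a maximal coarse dimension for each. By Theorem 4.1, the following are equivalent:

- some prolongations within these dimensions have uniformly bounded $\mu_D$;
- some aggregations within these dimensions have uniformly bounded $\mu_{\rm loc}$.

### 4.3. Sharpness of the estimate

Below, $C_d$ denotes constants that depend only on $d$. A *grid matrix* is one whose graph is a subgraph of the nearest-neighbour grid $\mathbb Z^d$.

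**Theorem 4.2.** *For every integer $q\ge2$ there are SPD diagonally dominant M-matrices of the following kinds.*

*(a) For each $d\ge2$, a grid matrix with $\mu_{\rm opt}(m)\le C_dq^2$ for $m=q^d$, such that every aggregation with $n_c\le m$ has $\mu_D\ge q^{d+2}/3$.*

*(b) For each $d\ge3$ and each integer $r\ge2$, a grid matrix with $\mu_{\rm opt}(m)\le C_dq^2$ for $m=q^{d-1}$, such that every aggregation with $n_c<m+r$ has $\mu_{\rm loc}\ge q^{d+1}/3$, with the splitting of Section 2.*

*(c) A matrix with at most six nonzero entries per row and $\mu_{\rm opt}(m)\le18$ for $m=4^q$, such that every aggregation with $n_c\le m$ has $\mu_D\ge2^q/3$.*

Part (a) shows that the exponent in (1.2) is optimal. It bounds $\mu_D$ itself, so no other splitting or choice of vectors can help. Part (b) shows that, for $d\ge3$, allowing any fixed multiple of $m$ aggregates lowers the exponent for $\mu_{\rm loc}$ by at most $1/2$. Part (c) shows that sparsity alone gives no converse.

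*Proof.* In each example the graph is connected, $\xi_i=1$ at one node, and $\xi_i=0$ elsewhere. The matrix is therefore SPD. Write $E=v^TAv$. We use three observations.

(i) If $v^TDv\le\mu E$ for all $v$ that vanish at $m$ prescribed nodes, then $\mu_{\rm opt}(m)\le\mu$. This follows from (2.3) and the Courant–Fischer theorem.

(ii) Let $x,x'$ lie in one aggregate $G$, with vector $p$, and have diagonal entries at least $W$. Let $X$ contain $x$ but not $x'$. Choose a unit vector $(\alpha,\beta)$ orthogonal to $(p_x,p_{x'})$, and put $v=\alpha$ on $X$ and $v=\beta$ elsewhere. The entries at $x$ and $x'$ alone give $\min_c\|v|_G-cp\|_D^2\ge W$. If the edges leaving $X$ have total weight $\omega$, then $E\le2\omega+1$, and so
$$\mu_D\ge W/(2\omega+1).$$
The same bound holds for the quality of $G$, with $\omega$ counting only edges inside $G$.

(iii) Suppose a set of edges is oriented so that, at each node where $v\ne0$, the outgoing weight is at least twice the incoming weight. Applying $2|v_iv_j|\le v_i^2/\sqrt2+\sqrt2v_j^2$ to each edge $i\to j$ gives, for sums over this set,
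$$\sum_ew_e(v_i-v_j)^2\ge\Big(1-\frac{2\sqrt2}3\Big)\sum_ew_e(v_i^2+v_j^2)\ge\frac1{18}\sum_ew_e(v_i^2+v_j^2).$$

*Part (a).* Let $\mathbf e_j$ be the coordinate vectors. For $0\le j\le d$, put
$$Y_j=\{0,\dots,q-1\}^j\times\{0\}^{d-j},\qquad W_j=q^{d+2-j}.$$
For $y\in Y_d$, write $\hat y=(3y_1,y_2,\dots,y_d)$.

We first build a tree, called the comb. Whenever $j\ge1$ and $y,y+\mathbf e_j\in Y_j$, join their images by the straight grid path, with weight $W_j$ on each edge. This path has three edges if $j=1$, and one otherwise. Join the origin to $-\mathbf e_1$ with weight $W_0$, and put $\xi=1$ at the origin.

For each $y\in Y_d$, add a pair of nodes $\hat y+b_y$ and $\hat y+2b_y$, where $b_y=-\mathbf e_2$ if $y\in Y_1$ and $b_y=\mathbf e_1$ otherwise. Join the two with weight $W_0$, and join $\hat y$ to $\hat y+b_y$ by a *link* of weight $1$. These $m$ pairs are disjoint from each other and from the comb.

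Let $v$ vanish at the $m$ nodes $\hat y+b_y$, and set $S_j=W_j\sum_{y\in Y_j}v_{\hat y}^2$. The links give $S_d\le q^2E$. For $y\in Y_{j-1}$, the line of the comb from $\hat y$ in direction $j$ has at most $3q$ edges. For each of the $q$ points $z\in Y_j$ whose image is on this line,
$$v_{\hat y}^2\le2v_{\hat z}^2+6q\sum_{\{i,i'\}\text{ on the line}}(v_i-v_{i'})^2.$$
Average over $z$, multiply by $W_{j-1}=qW_j$, and sum over $y$. This gives
$$S_{j-1}\le2S_j+6q^2E. \tag{4.2}$$
Hence $S_j\le C_dq^2E$ for all $j$.

Now $v^TDv=\sum_ew_e(v_i^2+v_{i'}^2)+\sum_i\xi_iv_i^2$, where $e=\{i,i'\}$. Each end of a comb edge of weight $W_j$ either lies in the image of $Y_j$ or is joined to it by one edge of weight $W_j$. These edges therefore contribute $O(S_j+E)$. Every edge outside the comb has an end where $v=0$, and contributes exactly its share of $E$. Thus $v^TDv\le C_dq^2E$, and (i) applies.

For the lower bound, mark the origin and one node of each pair. Two of these $m+1$ nodes share an aggregate, and at least one of the two belongs to a pair $X$. Observation (ii), with $W=W_0$ and $\omega=1$, gives $\mu_D\ge q^{d+2}/3$.

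*Part (b).* Take the construction of (a) in dimension $d-1$, so that $W_0=q^{d+1}$, and delete the nodes $\hat y+2b_y$. Place a copy in each of the layers $1,\dots,r$ of the last coordinate, keeping $\xi=1$ in the first copy only. For each $y$, join the copies of $\hat y+b_y$ into a *wire*, with weight $2^{r-l}rW_0$ between layers $l$ and $l+1$.

Let $v$ vanish at the $m$ wire nodes in layer $1$. Orient the wires towards that layer. By (iii), the wire edges contribute at most $18E$ to $v^TDv$. In particular, the squares of $v$ on the wires sum to at most $18E$. Through the links, the values $v_{\hat y}^2$ over all copies then sum to at most $38E$. Inequality (4.2) still holds when each $S_j$ is summed over the copies. As in (a), we obtain $\mu_{\rm opt}(m)\le C_dq^2$.

Mark the $r$ origins and one node on each wire. Some aggregate $G$ contains two marked nodes. If $G$ meets two wires, apply (ii) to a node of $G$ on each, with $X$ one of these wires. The quality of $G$ is then at least $rW_0/(2r+1)\ge W_0/3$.

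Otherwise $G$ meets at most one wire, and one of its two marked nodes is an origin. Let $X$ be the comb of that origin. At most one link leaving $X$ lies inside $G$, so (ii) again gives quality at least $W_0/3$.

*Part (c).* Take the complete tree of depth $q$ with four children per internal node. Give the edges between levels $l-1$ and $l$ the weight $2^{q-l}$. Attach a new node to each of the $m$ leaves with weight $2^q$, and put $\xi=1$ at the root.

Orient all edges towards the original leaves. For $v$ vanishing at those leaves, (iii) gives $v^TDv\le18E$, so $\mu_{\rm opt}(m)\le18$ by (i).

Two nodes among the root and the $m$ leaves share an aggregate, and at least one of the two is a leaf. Apply (ii) with $X$ consisting of that leaf and its attached node. Here $W=2^q$ and $\omega=1$. ∎

## 5. Closing remarks

For SPD diagonally dominant matrices on graphs of polynomial growth, the local criterion of Napov and Notay has a converse. Any uniformly convergent coarse space can be replaced by aggregates that pass the criterion, without increasing the coarse dimension. For $d\ge2$, the worst-case price is the power $1+d/2$ of the two-grid constant, up to a logarithmic factor.

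The analysis concerns two-grid methods only. It does not bound the size of the aggregates, and its constants are too large to guide an implementation. Two questions remain open. One is whether the logarithm in (1.2) is needed. The other is the exact exponent when a fixed multiple of $m$ aggregates is allowed; for $d\ge3$, Theorems 4.1 and 4.2 place it between $(d+1)/2$ and $(d+2)/2$.

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, 1987.

[3] E. W. Dijkstra, *A note on two problems in connexion with graphs*, Numer. Math., 1 (1959), pp. 269–271.

[4] Z. Fan, S. Hu, S. Huang, and X. Xu, *CF-UAMG: A coarse/fine splitting-based parallel unsmoothed aggregation algebraic multigrid method*, arXiv:2611.16920, 2026.

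[5] I. Koutis and G. L. Miller, *Graph partitioning into isolated, high conductance clusters: theory, computation and applications to preconditioning*, Proc. SPAA, 2008.

[6] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, *Improved Cheeger's inequality*, Proc. STOC, 2013.

[7] J. R. Lee, S. Oveis Gharan, and L. Trevisan, *Multi-way spectral partitioning and higher-order Cheeger inequalities*, Proc. STOC, 2012.

[8] N. Linial and M. Saks, *Low diameter graph decompositions*, Combinatorica, 13 (1993), pp. 441–454.

[9] G. L. Miller, R. Peng, and S. C. Xu, *Parallel graph decompositions using random shifts*, Proc. SPAA, 2013.

[10] G. L. Miller, N. J. Walkington, and A. L. Wang, *Hardy–Muckenhoupt bounds for Laplacian eigenvalues*, arXiv:1812.02841, 2018.

[11] B. Muckenhoupt, *Hardy's inequality with weights*, Studia Math., 44 (1972), pp. 31–38.

[12] A. Napov and Y. Notay, *Algebraic analysis of aggregation-based multigrid*, Numer. Linear Algebra Appl., 18 (2011), pp. 539–564. Theorem and equation numbers refer to the short version.

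[13] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[14] A. Napov and Y. Notay, *An efficient multigrid method for graph Laplacian systems II: robust aggregation*, SIAM J. Sci. Comput., 39 (2017), pp. S379–S403.

[15] S. Oveis Gharan and L. Trevisan, *Partitioning into expanders*, Proc. SODA, 2014; arXiv:1309.3223.

[16] H. Sun, Y. Zhang, and Y. Zhou, *Faster cluster decomposition with stronger bi-criteria guarantee*, arXiv:2611.06008, 2026.

[17] J. Xu and L. Zikatanov, *Algebraic multigrid methods*, Acta Numer., 26 (2017), pp. 591–721.
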